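# How much noise does hindsight leave? Sharp variance bounds for counterfactual contribution analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Contribution Analysis (COCOA) estimates policy gradients by measuring how each action changed the probability of a later rewarding outcome. Meulemans et al. [1] proved that less informative outcomes give lower variance, in problems with one trained decision and one reward. We treat any number of decisions and rewards. The ordering can then fail by an unbounded factor, and we restore it for a pooled estimator that equals COCOA in the original setting. Our main result also covers the unmodified estimator. If the total absolute reward is bounded, an outcome of $k$ bits gives a variance of the order of at most the $k$ largest eigenvalues, summed, of a Fisher-type matrix of the trajectory. REINFORCE pays for all the eigenvalues. The bound holds for every differentiable policy with full support, and it is attained up to a universal constant for every spectrum. We also remove the requirement that outcomes predict the reward. For tabular softmax policies in episodic problems, this gives an unbiased estimator whose variance is at most eight times the squared bound on total reward, whatever the horizon and the reward distribution.

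## 1 Introduction

REINFORCE [3] credits each reward to every action that preceded it. Each decision therefore adds noise, and even with one bounded reward the standard variance bound is linear in the horizon [8]. Hindsight Credit Assignment (HCA) [2] replaces each sampled action by its conditional distribution given a later state. COCOA [1] conditions on a coarser encoding of that state, called a rewarding outcome, such as the reward itself.

The theoretical case for coarse outcomes is the variance ordering in Theorem 3 of Meulemans et al. [1]. It assumes that only the first decision is trained and only the last step is rewarded. Beyond that setting, their evidence is experimental. The theorem also gives no size for the reduction. Young [4] proves a variance reduction for a variant of HCA, but for one decision at a time and with an exact value function. We know of no earlier bound on the variance of the full COCOA gradient in terms of the information in its outcome.

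We extend the theory in three steps. First, weighting the hindsight distribution by reward magnitude makes COCOA unbiased for every encoding (Theorem 1). Second, we show that neither restriction of the ordering theorem can simply be dropped (Proposition 2), and we remove both for a pooled estimator (Theorem 3). Third, we prove a quantitative bound for both estimators (Theorem 4) and a matching lower bound (Theorem 6). One consequence is that the reward, the best encoding in [1], can be beaten by a factor proportional to the horizon without introducing bias.

## 2 Background and notation

We use an undiscounted Markov decision process (MDP) with finitely many states and actions and initial state $s_0$. Given $(S_t,A_t)$, a fixed kernel jointly draws the next state, a bounded real reward $R_t$, and an outcome $U_t$ from a finite set. From every state, the process almost surely reaches an absorbing state $s_\infty$ with one action and no reward. The absorption time has geometric tails, which justifies the exchanges of sums and expectations below. App. D covers discounting.

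The policy $\pi(a\mid s)>0$ is differentiable in $\theta\in\mathbb R^d$. We write
$$\psi(s,a)=\nabla_\theta\log\pi(a\mid s),\qquad \psi_t=\psi(S_t,A_t),\qquad \Psi=\sum_t\psi_t,\qquad Z=\sum_kR_k .$$
The policy gradient $g=\nabla_\theta\mathbb E[Z]$ is the mean of the REINFORCE estimator
$$\hat\nabla^{\rm REINF}=\sum_kR_k\sum_{t\le k}\psi_t .$$
It is also the mean of the episodic form $Z\Psi$. The two forms agree when no trained decision follows a reward. We denote covariance matrices by $\mathbb V$ and the positive semidefinite order by $\preceq$. Logarithms are natural.

The COCOA estimator [1] is
$$\sum_t\Big(R_t\psi_t+\sum_a\nabla_\theta\pi(a\mid S_t)\sum_{k>t}w(S_t,a,U_k)R_k\Big),\tag{1}$$
with contribution coefficients
$$w(s,a,u)=\frac{\sum_{k\ge1}\mathbb P(U_k=u\mid S_0=s,A_0=a)}{\sum_{k\ge1}\mathbb P(U_k=u\mid S_0=s)}-1 .$$
An encoding is *fully predictive* if, for all $s$, $a$ and $k\ge0$, the law of $R_k$ given $S_0=s$, $A_0=a$, $U_k=u$ depends only on $u$. For such encodings, (1) is unbiased [1, Thm. 1].

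Write $\hat\nabla^U$ for the estimator with encoding $U$. Suppose that $\psi_t=0$ for $t\ge1$ and that only one final step is rewarded. For a Markov chain of encodings $S\to U'\to U\to R$, the ordering theorem [1, Thm. 3] states that
$$\mathbb V[\hat\nabla^R]\preceq\mathbb V[\hat\nabla^U]\preceq\mathbb V[\hat\nabla^{U'}]\preceq\mathbb V[\hat\nabla^S]\preceq\mathbb V[\hat\nabla^{\rm REINF}].\tag{2}$$

We call $U$ *coarser* than $U'$ if $U_t$ is a fixed function of $U'_t$. This covers the chains in (2). Indeed, appending to each encoding all those after it in the chain multiplies the numerator and denominator of $w$ by the same factor.

## 3 The variance of contribution analysis

The proofs for this section are in App. B.

### 3.1 Reward-weighted contribution coefficients

The coefficient $w$ counts all occurrences of an outcome equally. This causes bias when they carry different rewards, so we count each occurrence in proportion to its reward magnitude.

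**Definition 1 (Weighted hindsight).** The *label* of step $k$ is $Y_k=(U_k,\operatorname{sgn}R_k)$. Let
$$q(s,a,y)=\mathbb E\Big[\sum_{k\ge1}|R_k|\,\mathbb 1\{Y_k=y\}\,\Big|\,S_0=s,A_0=a\Big],\qquad q(s,y)=\sum_a\pi(a\mid s)\,q(s,a,y).$$
The weighted hindsight distribution and its mean score are
$$h(a\mid s,y)=\frac{\pi(a\mid s)\,q(s,a,y)}{q(s,y)},\qquad c(s,y)=\sum_ah(a\mid s,y)\,\psi(s,a),$$
with $h=\pi$ when $q(s,y)=0$.

Using $h/\pi-1$ as the contribution coefficient in (1) gives
$$\hat\nabla^U=\sum_kR_k\Big(\psi_k+\sum_{t<k}c(S_t,Y_k)\Big).\tag{3}$$

**Theorem 1.** *The estimator (3) is unbiased for every encoding $U$. If $U$ is fully predictive, it equals the COCOA estimator (1) almost surely.*

Every statement about (3) therefore applies to the estimators of [1]. We may now also take $U$ constant, so that the label is just the sign of the reward. We call this choice *COCOA-sign*.

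### 3.2 Ordering the estimators with many decisions and many rewards

Conditioning reduces the variance of a single term, but it also changes the covariances between terms. Young [4] used cancelling rewards to show that HCA can be worse than Monte Carlo. The same happens for the encoding $U=R$, even with nonnegative rewards.

**Proposition 2.** *There are MDPs with rewards in $\{0,1\}$ and $\hat\nabla^S=\hat\nabla^{\rm REINF}$ of the following two kinds.*

1. *There is one decision and at most $n$ rewards, for any $n\ge3$, and $\mathbb V[\hat\nabla^R]\ge\frac{n+1}{4}\,\mathbb V[\hat\nabla^{\rm REINF}]>0$.*
2. *There are two decisions and one reward, and $\mathbb V[\hat\nabla^R]=\frac12$ while $\mathbb V[\hat\nabla^{\rm REINF}]=0$.*

**Pooling restores the ordering.** In the first example, the number of rewards that accompany a label fluctuates. In the second, the credit attached to a label depends on the path. We average out both effects.

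Let $\bar Z=\sum_k|R_k|$. Given the trajectory, draw an index $J$ that equals $k$ with probability $|R_k|/\bar Z$. For each label with $\nu(y)=\mathbb E\sum_k|R_k|\mathbb 1\{Y_k=y\}>0$, define
$$\bar c(y)=\frac1{\nu(y)}\,\mathbb E\sum_k|R_k|\,\mathbb 1\{Y_k=y\}\Big(\psi_k+\sum_{t<k}c(S_t,y)\Big),\qquad \bar z(y)=\operatorname{sgn}(y)\,\mathbb E[\bar Z\mid Y_J=y],$$
where $\operatorname{sgn}(y)$ is the sign stored in $y$. The *pooled estimator* is
$$\tilde\nabla^U=\bar z(Y_J)\,\bar c(Y_J).\tag{4}$$
If $\bar Z=0$, we give $Y_J$ a null value and set $\tilde\nabla^U=0$.

**Theorem 3.** *In every MDP of Section 2, the pooled estimator is unbiased. If $U$ is coarser than $U'$, then*
$$\mathbb V[\tilde\nabla^U]\preceq\mathbb V[\tilde\nabla^{U'}]\preceq\mathbb E[\bar Z^2\,\Psi\Psi^\top]-gg^\top .$$
*If no episode contains rewards of both signs, the last matrix is $\mathbb V[Z\Psi]$, the covariance of episodic REINFORCE. In the setting of (2), with the encodings extended as in Section 2, $\tilde\nabla^U=\hat\nabla^U$. Hence (2) is a special case.*

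Pooling requires the additional models $\bar c$ and $\bar z$. The next result holds without them.

### 3.3 Variance as a function of the information in the outcome

From now on we assume that $\bar Z\le B$ almost surely. Our bound involves one quantity describing the encoding and one describing the policy.

**Definition 2 (Contribution information).**
$$\mathcal I(U)=\frac1B\,\mathbb E\sum_k|R_k|\sum_{t<k}\mathrm{KL}\big(h(\cdot\mid S_t,Y_k)\,\big\|\,\pi(\cdot\mid S_t)\big).$$

This measures how much rewarding outcomes reveal about earlier actions. An outcome whose weighted frequency no action affects contributes nothing.

**Definition 3 (Score spectrum).** Choose matrices $\Sigma(s)\succeq0$, with $\Sigma(s_\infty)=0$, such that
$$\sum_a\pi(a\mid s)\,e^{v^\top\psi(s,a)}\le e^{v^\top\Sigma(s)v/2}\qquad\text{for all }v\in\mathbb R^d.\tag{5}$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the random matrix $F=\sum_t\Sigma(S_t)$, and set
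$$\Lambda(x)=\inf_{\mu\ge0}\Big\{\mu x+\mathbb E\sum_i(\lambda_i-\mu)_+\Big\}.$$

Such matrices always exist, since Hoeffding's lemma allows $\Sigma(s)=\sum_a\psi(s,a)\psi(s,a)^\top$. For a softmax policy whose logits have Jacobian $\Phi(s)$, the range of $v^\top\psi(s,\cdot)$ is at most $\sqrt2\,\|\Phi(s)v\|$. The same lemma then allows $\Sigma(s)=\frac12\Phi(s)^\top\Phi(s)$. For a fair binary choice, $\Sigma(s)$ can be the Fisher matrix at $s$.

The function $\Lambda$ is nondecreasing and concave, with $\Lambda(0)=0$ and $\Lambda\le\mathbb E\operatorname{tr}F$. If the eigenvalues are deterministic and $k\le d$ is a positive integer, the infimum is attained at $\mu=\lambda_k$, and
$$\Lambda(k)=\lambda_1+\dots+\lambda_k .$$

Finally, let $\psi_*$ be the largest score norm among state-action pairs that can immediately yield a nonzero reward. It accounts for the terms $R_k\psi_k$, which COCOA shares with REINFORCE. It vanishes when rewards are paid in states that offer no choice.

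**Theorem 4.** *Assume $\bar Z\le B$. For every encoding $U$, and for both $G=\hat\nabla^U$ and $G=\tilde\nabla^U$,*
$$\operatorname{tr}\mathbb V[G]\le\mathbb E\|G\|^2\le B^2\Big(\psi_*+\sqrt{11\,\Lambda(\mathcal I(U))}\Big)^2.\tag{6}$$
*If $\lambda_1\le\bar\lambda$ almost surely, then $11\Lambda(\mathcal I(U))$ can be replaced by $2\bar\lambda\,\mathcal I(U)$. Moreover:*

1. *If $U$ is coarser than $U'$, then $\mathcal I(U)\le\mathcal I(U')$.*
2. *If nonzero rewards carry at most $m\ge1$ distinct labels, then, with $p_y=\nu(y)/B$,*
$$\mathcal I(U)\le\sum_yp_y\log\frac e{p_y}\le1+\log m .$$

For comparison, Doob's inequality gives $\mathbb E\|\hat\nabla^{\rm REINF}\|^2\le4B^2\,\mathbb E\operatorname{tr}F$, and Section 4 shows that this order is attained.

**Table 1.** Variance bounds up to universal constants, for $B=1$, $\psi_*=0$ and a deterministic spectrum.

| Estimator | Bound on $\operatorname{tr}\mathbb V$ |
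|---|---|
| REINFORCE | $\lambda_1+\dots+\lambda_d$ |
| COCOA with $2^k$ labels, $1\le k\le d$ | $\lambda_1+\dots+\lambda_k$ |
| COCOA-sign | $\lambda_1$ |

**Why do only a few eigenvalues count?** Split the parameter directions at a threshold $\mu$. Above it, a martingale argument shows that hindsight costs at most a constant times the excess $\sum_i(\lambda_i-\mu)_+$. Below it, moving the summed mean scores by a distance $r$ requires at least $r^2/(2\mu)$ nats of information, and only $\mathcal I(U)$ nats are available on average. The obstacle is that the eigenvectors of $F$ depend on the whole trajectory, so projecting on them would destroy the martingale property. Lemma 8 in App. B performs the split using only the past, with arbitrarily small loss.

### 3.4 Learned hindsight models

A model $\hat h$ of $h$ can be trained with the weighted classification loss
$$\mathcal L(\hat h)=-\frac1B\,\mathbb E\sum_k|R_k|\sum_{t<k}\log\hat h(A_t\mid S_t,Y_k).$$

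**Proposition 5.** *The distribution $h$ minimizes $\mathcal L$, and $\mathcal I(U)=\mathcal L(\pi)-\mathcal L(h)$. Suppose also that the policy is softmax, with $\Sigma=\frac12\Phi^\top\Phi$ and $\lambda_1\le\bar\lambda$. Then the estimator (3) computed from a fixed model $\hat h$ satisfies*
$$\mathbb E\big\|\hat\nabla^U_{\hat h}-\hat\nabla^U\big\|^2\le2B^2\bar\lambda\,\big(\mathcal L(\hat h)-\mathcal L(h)\big).$$

By Jensen's inequality, the same quantity bounds the squared bias.

## 4 Analysis on tree environments

Fix any vectors $z_0,\dots,z_{H-1}\in\mathbb R^d$. The agent descends a binary tree of depth $H$. At depth $t$ it chooses $\xi_t\in\{-1,1\}$ with probability proportional to $\exp(\xi_t\theta^\top z_t)$. Each leaf has one action and pays the only reward of the episode, so $\psi_*=0$.

We work at $\theta=0$, where $\psi_t=\xi_tz_t$. Since $\cosh x\le e^{x^2/2}$, we can take $F=\sum_tz_tz_t^\top$. This is the Fisher matrix of the trajectory, and it can have any spectrum. The proofs for this section are in App. C.

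### 4.1 The bound is attained for every spectrum.

**Theorem 6.** *For all $z_0,\dots,z_{H-1}$ and every $1\le k\le d$, there is a leaf reward bounded by $B$, with at most $2^{k+1}$ values, such that $\mathcal I(R)\le k$ and*
$$\tfrac14B^2(\lambda_1+\dots+\lambda_k)\le\operatorname{tr}\mathbb V[\hat\nabla^R]\le11B^2(\lambda_1+\dots+\lambda_k).$$
*The lower bound holds for every fully predictive encoding. In the same environment, $\operatorname{tr}\mathbb V[\hat\nabla^{\rm REINF}]\ge\frac34B^2\operatorname{tr}F$.*

### 4.2 The variance of COCOA can stay bounded as the horizon grows.

Let the $z_t$ be orthonormal. Let each leaf pay a reward in $\{0,1\}$, with a leaf-dependent success probability in $[\frac14,\frac34]$. Theorem 4, with $m=1$ and $\bar\lambda=1$, gives $\operatorname{tr}\mathbb V[\hat\nabla^R]\le2$. REINFORCE with any state-dependent baseline has total variance at least $3H/16-2$.

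The upper bound does not rely on the tree. Take any MDP in which no nonabsorbing state is visited twice, for example one that stores the time in its state. A tabular softmax policy then has $F\preceq\frac12I$ and $\psi_*\le\sqrt2$, so
$$\operatorname{tr}\mathbb V[\hat\nabla^U]\le B^2\big(\sqrt2+\sqrt{1+\log m}\big)^2 .$$
For COCOA-sign we can take $m=2$, and the right side is below $8B^2$ for every reward distribution.

### 4.3 The sign of the reward can beat every fully predictive encoding.

Take orthonormal $z_t$ and $k=d=H$ in Theorem 6. Every fully predictive encoding has total variance at least $B^2H/4$. COCOA-sign is unbiased, and its total variance is at most $2(1+\log2)B^2<4B^2$.

Meulemans et al. identify rewards that reveal the state as a failure mode, and propose binning or smoothing them at the price of bias [1, App. G]. With reward-weighted coefficients, any such binning is unbiased.

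## 5 Discussion

With many decisions and rewards, the principle that coarser outcomes reduce variance survives in two forms. For the pooled estimator it is an exact covariance ordering in every MDP. For the original estimator, where that ordering is false, it is a monotone bound that is sharp in the worst case over rewards.

The results have limits. Theorem 4 needs a bound on the total absolute reward, or discounting. Its gain over REINFORCE is large when the spectrum is spread out and disappears when one eigenvalue dominates. For nearly deterministic policies, the matrices in (5) can be much larger than the Fisher matrices. Finally, as in [1], the variance theorems use exact coefficients. Proposition 5 converts the error of a hindsight model into gradient error, but we do not bound the data needed to train that model.

**Concluding remarks.** The contribution information is the improvement in log loss that the best hindsight classifier achieves over the policy. This gives a way to compare encodings using the loss on which hindsight models are trained.

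# Supplementary Materials

## A Related work

Hindsight distributions were introduced in [2], and rewarding outcomes in [1]. Zhang et al. [5] mix hindsight and Monte Carlo estimates to control variance, and Mesnard et al. [6] use future information in baselines. Yerram et al. [7] train hindsight models for language agents and analyze the bias of a sampled-action estimator. In off-policy evaluation, Rowland et al. [9] condition importance weights on states, rewards or returns. Liu et al. [10] show that covariances across time can undo the benefit of such conditioning. Proposition 2 is an instance of that phenomenon. Like (2), Theorem 3 is a Rao–Blackwell argument once the right conditioning variable has been found.

The closest precedent for Theorem 4 is due to Barnes and Özgür [11], following [12]. They show that if a score is sub-Gaussian with variance proxy $\bar\lambda$ in every direction, the Fisher information of a processed sample has trace at most $2\bar\lambda$ times the mutual information. For one decision and one reward of fixed magnitude, this is our $2\bar\lambda\mathcal I$ bound. Theorem 4 handles a sum of differently conditioned scores, with rewards at random times, and uses the whole of a trajectory-dependent spectrum.

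Several proof ideas come from other work:

- Reward-weighted action distributions and random reward times appear in treatments of control as inference [13, 14].
- Viewing a conditional mean as the drift of a martingale in an enlarged filtration is classical [15], as is relating that drift to entropy [16, 17].
- The decreasing projections in Lemma 8 follow Cuculescu's construction [18]. Online principal component analysis uses related constructions [19, 20].

## B Proofs for Section 3

Let $T$ denote the trajectory. Let $\mathcal H_t$ be generated by $(S_j,A_j,R_j,U_j)_{j<t}$ and $S_t$. Then $\mathbb E[\psi_t\mid\mathcal H_t]=0$.

### B.1 Proof of Theorem 1

Put $N_t(y)=\sum_{k>t}|R_k|\mathbb 1\{Y_k=y\}$. By the Markov property,
$$\mathbb E\big[\mathbb 1\{A_t=a\}N_t(y)\mid\mathcal H_t\big]=\pi(a\mid S_t)\,q(S_t,a,y)=h(a\mid S_t,y)\,\mathbb E[N_t(y)\mid\mathcal H_t].\tag{7}$$
Multiplying by $\psi(S_t,a)$, summing over $a$ and taking expectations gives
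$$\mathbb E[\psi_tN_t(y)]=\mathbb E[c(S_t,y)N_t(y)].\tag{8}$$
Now multiply by $\operatorname{sgn}(y)$ and sum over $y$ and $t$. This shows that $\hat\nabla^U$ and $\hat\nabla^{\rm REINF}$ have the same mean.

If $U$ is fully predictive, then
$$q(s,a,(u,\pm1))=\mathbb E[(\pm R)_+\mid U=u]\,\sum_{k\ge1}\mathbb P(U_k=u\mid S_0=s,A_0=a).$$
The first factor cancels in $h$, so $h/\pi-1=w$ whenever $q(s,y)>0$. Almost surely, $q(S_t,Y_k)>0$ for all $t<k$ with $R_k\ne0$. Since $\sum_a\nabla_\theta\pi(a\mid s)=0$, the estimators (1) and (3) agree. ∎

### B.2 Proof of Proposition 2

*Part 1.* Let $p=n/(2n+1)$. The initial actions $a=1,0,-1$ have probabilities proportional to $pe^\theta$, $p/n$ and $pe^{-\theta}$. At $\theta=0$ these weights sum to one and $\psi_0=A_0$. The three actions lead to disjoint paths without further choices, containing respectively $1$, $n$ and $0$ unit rewards.

Later states reveal the action, so $\hat\nabla^S=\hat\nabla^{\rm REINF}=\mathbb 1\{A_0=1\}$. Its variance is $p(1-p)$.

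For the label of a unit reward, $h$ puts mass $\frac12$ on each of the actions $1$ and $0$. Hence $\hat\nabla^R=Z/2$, whose variance is $p\big(\frac{n+1}4-p\big)$. For $n\ge3$, the ratio of the two variances is at least $\frac{n+1}4$.

*Part 2.* Take the tree of Section 4 with $H=2$, $d=1$, $z_0=z_1=1$ and leaf reward $R=\mathbb 1\{\xi_0\ne\xi_1\}$. Then $\hat\nabla^S=\hat\nabla^{\rm REINF}=R(\xi_0+\xi_1)=0$.

Given $R=1$, the first action is uniform and the second equals $-\xi_0$. Hence $\hat\nabla^R=-\xi_0R$, which has variance $\frac12$. ∎

### B.3 Proof of Theorem 3

Let $X=\operatorname{sgn}(R_J)\bar Z\,\Psi$, with $X=0$ if $\bar Z=0$. Then $\mathbb E[X\mid T]=Z\Psi$, so $\mathbb EX=g$. Also $XX^\top=\bar Z^2\Psi\Psi^\top$.

For a label with $\nu(y)>0$,
$$\mathbb E\big[X\,\mathbb 1\{Y_J=y\}\big]=\operatorname{sgn}(y)\,\mathbb E\Big[\sum_k|R_k|\mathbb 1\{Y_k=y\}\sum_t\psi_t\Big]=\operatorname{sgn}(y)\,\nu(y)\,\bar c(y).$$
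In the last step, the terms with $t>k$ have mean zero, and (8) applies to the terms with $t<k$. Since $\nu(y)=\mathbb E[\bar Z\,\mathbb 1\{Y_J=y\}]$, dividing by $\mathbb P(Y_J=y)$ gives
$$\tilde\nabla^U=\mathbb E[X\mid Y_J].$$

This proves unbiasedness. If $U$ is coarser than $U'$, then $Y_J$ is a function of $Y'_J$, so $\tilde\nabla^U=\mathbb E[\tilde\nabla^{U'}\mid Y_J]$. Both inequalities now follow from the law of total covariance. If the rewards of each episode share a sign, then $X=Z\Psi$.

In the setting of (2), each extended encoding contains the reward, and $J$ is the final step whenever that reward is nonzero. Thus $\bar z(Y_J)=R_J$ and $\bar c(y)=c(s_0,y)$, so (4) equals (3). ∎

### B.4 Proof of Theorem 4

We first reduce the many rewards of an episode to one marked reward. Given $T$, let $K=k$ with probability $|R_k|/B$, and let $K=-1$ with the remaining probability. Put $Y=Y_K$. If $K=-1$, give $Y$ a null value and set $R_K=0$ and $\psi_K=0$. Each label then has probability $\mathbb P(Y=y)=p_y$.

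Define the filtration
$$\mathcal G_t=\sigma\big(\mathcal H_t,\ Y,\ \min(K,t+1)\big).$$
It knows the marked label from the start, but learns the marked time only when that time arrives.

**Lemma 7.** *The event $\{K>t\}$ belongs to $\mathcal G_t$. On this event, $\mathbb P(A_t=a\mid\mathcal G_t)=h(a\mid S_t,Y)$.*

*Proof.* The event equals $\{\min(K,t+1)=t+1\}$. Its $\mathcal G_t$-measurable subsets are disjoint unions of sets $E\cap\{K>t,\,Y=y\}$ with $E\in\mathcal H_t$. Since $\mathbb P(K>t,\,Y=y\mid T)=N_t(y)/B$, integrating (7) over $E$ gives the claim. ∎

On $\{K>t\}$, write $c_t=c(S_t,Y)$ and $\kappa_t=\mathrm{KL}\big(h(\cdot\mid S_t,Y)\,\|\,\pi(\cdot\mid S_t)\big)$. Let $D=\sum_{0\le t<K}c_t$. Averaging over $K$ gives
$$\mathcal I(U)=\mathbb E\sum_{t<K}\kappa_t,\qquad \hat\nabla^U=B\,\mathbb E\big[\operatorname{sgn}(R_K)(\psi_K+D)\mid T\big],\qquad \bar c(y)=\mathbb E[\psi_K+D\mid Y=y].\tag{9}$$

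The next lemma splits the spectrum without looking ahead.

**Lemma 8.** *Fix $\mu\ge0$ and $\varepsilon>0$. Let $\Sigma_0,\Sigma_1,\dots$ be positive semidefinite matrices, finitely many of them nonzero, with sum $F$. There are symmetric matrices $0\preceq L_t\preceq I$, each determined by $\Sigma_0,\dots,\Sigma_t$, such that*
$$\sum_tL_t\Sigma_tL_t\preceq(\mu+\varepsilon)I,\qquad \sum_t\operatorname{tr}\big[(I-L_t)\Sigma_t(I-L_t)\big]\le\operatorname{tr}(F-\mu I)_+.\tag{10}$$

*Proof.* First suppose that $\Sigma_t\preceq\varepsilon I$ for all $t$. Let $F_t=\sum_{j\le t}\Sigma_j$ and $Q_0=I$. Given the orthogonal projection $Q_t$, let $P_t$ be the spectral projection of $Q_tF_tQ_t$ onto its eigenvalues above $\mu$. Since $\mu\ge0$, the range of $P_t$ lies in that of $Q_t$. Set $Q_{t+1}=Q_t-P_t$.

Put $M_0=0$ and $M_{t+1}=Q_{t+1}F_tQ_{t+1}$. The spectral decomposition gives
$$M_t+Q_t\Sigma_tQ_t=Q_tF_tQ_t=P_tF_tP_t+M_{t+1},\qquad M_{t+1}\preceq\mu Q_{t+1}.$$
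In particular $Q_tF_tQ_t\preceq(\mu+\varepsilon)Q_t$, and hence
$$\mu P_t\preceq P_tF_tP_t\preceq(\mu+\varepsilon)P_t .$$

Take $L_t=Q_t$, and choose $n$ such that $\Sigma_t=0$ for $t\ge n$. Telescoping yields
$$\sum_{t<n}Q_t\Sigma_tQ_t=\sum_{t<n}P_tF_tP_t+M_n\preceq(\mu+\varepsilon)\Big(\sum_{t<n}P_t+Q_n\Big)=(\mu+\varepsilon)I .$$
Since $I-Q_t=\sum_{j<t}P_j$ is a projection, the second sum in (10) equals
$$\sum_{j<n}\operatorname{tr}\big[P_j(F-F_j)\big]\le\sum_{j<n}\operatorname{tr}\big[P_j(F-\mu I)\big]=\operatorname{tr}\big[(I-Q_n)(F-\mu I)\big]\le\operatorname{tr}(F-\mu I)_+ .$$

In general, replace $\Sigma_t$ by $n_t=\max(1,\lceil\|\Sigma_t\|/\varepsilon\rceil)$ consecutive copies of $\Sigma_t/n_t$. Apply the construction to this longer sequence, and let $L_t$ be the average of the $n_t$ projections assigned to the copies. For every $v$, the map $L\mapsto\|\Sigma_t^{1/2}Lv\|^2$ is convex. Averaging therefore cannot increase either left side of (10). ∎

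**Bounding the marked credit.** Fix $\mu\ge0$ and $\varepsilon>0$. Apply Lemma 8 along the trajectory with $\Sigma_t=\Sigma(S_t)$, so that $L_t$ is $\mathcal H_t$-measurable. Split $D=D'+D''$, where
$$D'=\sum_{t<K}L_tc_t,\qquad D''=\sum_{t<K}(I-L_t)c_t .$$

For $D'$ we use the Gibbs inequality $\mathbb E_hf\le\mathrm{KL}(h\|\pi)+\log\mathbb E_\pi e^f$. Together with (5), it gives
$$v^\top L_tc_t\le\kappa_t+\tfrac12v^\top L_t\Sigma_tL_tv .$$
This holds for all $v$ simultaneously on each realization. Summing over $t<K$ and using (10), we obtain
$$v^\top D'\le\sum_{t<K}\kappa_t+\tfrac12(\mu+\varepsilon)\|v\|^2 .$$
Choose $v=D'/(\mu+\varepsilon)$ and take expectations:
$$\mathbb E\|D'\|^2\le2(\mu+\varepsilon)\,\mathcal I(U).\tag{11}$$

For $D''$, let $X_t=(I-L_t)\psi_t$ and $\Delta=\mathbb E\operatorname{tr}(F-\mu I)_+$. Each $X_t$ is $\mathcal H_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal H_t]=0$. Expanding (5) at $v=0$ shows that $\mathbb E[\psi_t\psi_t^\top\mid\mathcal H_t]\preceq\Sigma_t$. Thus (10) gives $\sum_t\mathbb E\|X_t\|^2\le\Delta$.

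By Lemma 7, $(I-L_t)c_t=\mathbb E[X_t\mid\mathcal G_t]$ on $\{K>t\}$. Therefore
$$D''=\sum_{t<K}X_t-\sum_t\mathbb 1\{K>t\}\big(X_t-\mathbb E[X_t\mid\mathcal G_t]\big).$$
The norm of the first sum is at most $\sup_n\|\sum_{t<n}X_t\|$. By Doob's inequality, its second moment is at most $4\Delta$. This step does not require $K$ to be a stopping time.

The terms of the second sum are $\mathcal G_{t+1}$-measurable and have mean zero given $\mathcal G_t$. They are therefore orthogonal, and the second moment of that sum is at most $\sum_t\mathbb E\|X_t\|^2\le\Delta$. It follows that $\mathbb E\|D''\|^2\le9\Delta$.

Combining this with (11) and letting $\varepsilon\to0$ gives
$$\big(\mathbb E\|D\|^2\big)^{1/2}\le3\sqrt\Delta+\sqrt{2\mu\,\mathcal I(U)}.\tag{12}$$
By Cauchy–Schwarz, the square of the right side is at most $11(\Delta+\mu\mathcal I(U))$. Taking the infimum over $\mu$ gives $\mathbb E\|D\|^2\le11\Lambda(\mathcal I(U))$. If $\lambda_1\le\bar\lambda$, the choice $\mu=\bar\lambda$ makes $\Delta=0$, and (12) gives $\mathbb E\|D\|^2\le2\bar\lambda\,\mathcal I(U)$.

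**Returning to the estimators.** By (9) and Jensen's inequality,
$$\mathbb E\|\hat\nabla^U\|^2\le B^2\,\mathbb E\|\psi_K+D\|^2 .$$
For the pooled estimator, we have $\mathbb P(Y_J=y)\,|\bar z(y)|=\nu(y)=Bp_y$ and $|\bar z(y)|\le B$. Hence
$$\mathbb E\|\tilde\nabla^U\|^2\le B^2\sum_yp_y\|\bar c(y)\|^2\le B^2\,\mathbb E\|\psi_K+D\|^2 .$$
Since $\|\psi_K\|\le\psi_*$, the triangle inequality in $L^2$ proves (6) and its variant with $\bar\lambda$.

**Monotonicity.** Conditioning on $\mathcal H_t$ in Definition 2 gives
$$B\,\mathcal I(U)=\mathbb E\sum_t\sum_yq(S_t,y)\,\mathrm{KL}\big(h(\cdot\mid S_t,y)\,\|\,\pi(\cdot\mid S_t)\big).$$
If $U$ is coarser than $U'$, then $q(s,a,y)$ is the sum of $q'(s,a,y')$ over the labels $y'$ that map to $y$. So $h(\cdot\mid s,y)$ is the mixture of the $h'(\cdot\mid s,y')$ with weights $q'(s,y')/q(s,y)$. Convexity of the divergence proves part 1.

**The entropy bound.** For each fixed label $y$, the process
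$$W_n^y=\prod_{t<n}\frac{h(A_t\mid S_t,y)}{\pi(A_t\mid S_t)}$$
is a nonnegative $(\mathcal H_n)$-martingale with $W_0^y=1$. Let $\Gamma_y=\log\sup_nW_n^y\ge0$. The maximal inequality for nonnegative martingales gives $\mathbb P(\Gamma_y>x)\le e^{-x}$.

By (9) and Lemma 7,
$$\mathcal I(U)=\mathbb E\sum_{t<K}\log\frac{h(A_t\mid S_t,Y)}{\pi(A_t\mid S_t)}\le\sum_y\mathbb E\big[\Gamma_y\,\mathbb 1\{Y=y\}\big].$$
The logarithms here are almost surely finite and take finitely many values, so their sum is integrable. For each label,
$$\mathbb E\big[\Gamma_y\,\mathbb 1\{Y=y\}\big]\le\int_0^\infty\min(p_y,e^{-x})\,dx=p_y\log\frac e{p_y}.$$
Finally, let $p=\sum_yp_y\le1$. Concavity bounds the sum of these terms by $p\log(em/p)$. This expression increases with $p$ on $(0,1]$, so it is at most $1+\log m$. ∎

### B.5 Proof of Proposition 5

Write $h_t=h(\cdot\mid S_t,Y)$ and $\hat h_t=\hat h(\cdot\mid S_t,Y)$. Lemma 7 gives
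$$\mathcal L(\hat h)-\mathcal L(h)=\mathbb E\sum_{t<K}\mathrm{KL}(h_t\|\hat h_t).$$
This proves the first two claims.

For a softmax policy, replacing $h$ by $\hat h$ changes $c_t$ by $\Phi(S_t)^\top x_t$, where $x_t=\hat h_t-h_t$. The entries of $x_t$ sum to zero, so Pinsker's inequality gives
$$\|x_t\|_2^2\le\tfrac12\|x_t\|_1^2\le\mathrm{KL}(h_t\|\hat h_t).$$
Since $\sum_t\Phi(S_t)^\top\Phi(S_t)=2F\preceq2\bar\lambda I$,
$$\Big\|\sum_{t<K}\Phi(S_t)^\top x_t\Big\|^2\le2\bar\lambda\sum_{t<K}\|x_t\|_2^2 .$$
The representation of the estimator in (9) also holds with $\hat h$ in place of $h$. Jensen's inequality completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 6

Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $F$, with eigenvalues $\lambda_1,\dots,\lambda_d$. For $i\le k$, set $\sigma_i=1$ if $v_i^\top\Psi\ge0$ and $\sigma_i=-1$ otherwise. The vector $\sigma$ is a function of the leaf. Choose an injection $\rho:\{-1,1\}^k\to[\sqrt3/2,1]$, and let the leaf pay
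$$R=B\,\eta\,\rho(\sigma),$$
where $\eta$ is an independent fair sign. Then $g=0$ and $R^2\ge\frac34B^2$. Since $\mathbb E\|\Psi\|^2=\operatorname{tr}F$, the claim about REINFORCE follows.

Let $U$ be fully predictive. Applying the definition at the leaves shows that all leaves that can emit a given outcome have the same value of $|R|$. Hence $Y_H$ determines $|R|$, and therefore $\sigma$. The reward weight cancels in Definition 1, so
$$\hat\nabla^U=R\,C,\qquad C=\sum_{t<H}\mathbb E[\psi_t\mid S_t,Y_H].$$
Because $\sigma_i$ is a function of $Y_H$,
$$\mathbb E[\sigma_i\,v_i^\top C]=\mathbb E[\sigma_i\,v_i^\top\Psi]=\mathbb E|v_i^\top\Psi| .$$

The variable $v_i^\top\Psi$ is a weighted sum of independent fair signs. Its second moment is $\lambda_i$ and its fourth moment is at most $3\lambda_i^2$. Hölder's inequality $(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4$ then gives $(\mathbb E|v_i^\top\Psi|)^2\ge\lambda_i/3$. Consequently
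$$\operatorname{tr}\mathbb V[\hat\nabla^U]\ge\tfrac34B^2\sum_{i\le k}\mathbb E(v_i^\top C)^2\ge\tfrac34B^2\sum_{i\le k}\big(\mathbb E[\sigma_i\,v_i^\top C]\big)^2\ge\tfrac14B^2\sum_{i\le k}\lambda_i .$$

For $U=R$, the distribution $h$ is the law of $\xi_t$ given $(\xi_0,\dots,\xi_{t-1},\sigma)$. Since $|R|\le B$, the chain rule bounds $\mathcal I(R)$ by the mutual information between $(\xi_t)_{t<H}$ and $\sigma$. This is at most $k\log2\le k$. Theorem 4 with $\psi_*=0$ gives the upper bound. ∎

### C.2 The baseline bound in Section 4.2

For orthonormal $z_t$, the estimator $\sum_t\psi_t\,(R-b(S_t))$ has second moment $\sum_t\mathbb E(R-b(S_t))^2$. Given $S_t$, the reward is Bernoulli with mean in $[\frac14,\frac34]$, so each term is at least $3/16$. Also $\|g\|^2\le\mathbb E\|\hat\nabla^R\|^2\le2$. Subtracting gives the lower bound $3H/16-2$. ∎

## D Temporal discounting

Let $0<\gamma<1$ and $|R_k|\le R_{\max}$. Define $c_\gamma$ by inserting $\gamma^k$ into the sum that defines $q$. The discounted form of (3) is
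$$\sum_k\gamma^kR_k\Big(\psi_k+\sum_{t<k}c_\gamma(S_t,Y_k)\Big).\tag{13}$$

Consider an auxiliary MDP that stops at each step with probability $1-\gamma$, independently of everything else. It pays $R_k/(1-\gamma)$ at the stopping step and nothing at other steps. Its weighted hindsight distribution is exactly the discounted one. Averaging its estimator (3) over the stopping time, with the unstopped trajectory held fixed, gives (13).

Thus (13) is unbiased for the gradient of the discounted return. By Jensen's inequality it satisfies (6), with $B=R_{\max}/(1-\gamma)$ and with $F$ and $\mathcal I(U)$ computed in the auxiliary MDP.
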